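# Edge-Disjointness and Universality in the Identifiability of Ising Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao, Chen and Dobra proved that an Ising mixture with common main effects and known weights is locally identifiable when no variable is active in two components. We determine how far this condition can be relaxed. When the component graphs are given, local identifiability holds at every parameter if and only if the graphs are edge-disjoint, and the Łojasiewicz exponent is then at most 3. Once an edge may belong to two components, every rational polynomial system, near a rational solution, occurs as the identifiability problem at some parameter. Deciding identifiability at a given parameter is then hard for the universal theory of the reals. The same local universality holds when the weights and all interactions are unknown. In that setting, the largest exponent $\Lambda(d)$ of a locally identifiable mixture on $d$ variables, with any number of components, satisfies $\log_2\log_2\Lambda(d)=d+O(\log d)$.

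## 1 Introduction

Ising mixture models describe binary data from subpopulations with different patterns of association. Miao, Chen and Dobra (2023), henceforth MCD, developed a Bayesian method for fitting them and studied their identifiability. Their Proposition 5.2 gives local identifiability when the main effects are common to all components, the weights are known, and the components have pairwise disjoint sets of active variables. They show by examples that neither of the last two assumptions can simply be dropped, and they ask for more general conditions.

Much related work concerns generic parameters. Allman et al. (2009) treat conditionally independent variables, while Montúfar and Morton (2017) and Alexandr et al. (2024) study dimensions of mixtures of hierarchical models. Stanghellini and Vantaggi (2013) characterize full rank at every parameter for graphical models with one binary hidden variable. Like MCD, we ask what happens at a specified parameter, which may be singular.

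At singular parameters, estimation is slower than $N^{-1/2}$. For strongly identifiable one-dimensional mixtures, Heinrich and Kahn (2018) obtain rates $N^{-1/(2L)}$ with $L$ linear in the number of colliding components. Ho and Nguyen (2019) relate rates to a singularity level and exhibit singular mixtures with a correctly specified number of components. For polynomial equations in general, the relevant exponent can be exponential in the number of unknowns (Kollár, 1999). The question is how much of this behavior Ising mixtures permit.

Our negative results are universality theorems in the tradition of Mnëv (1988). The closest precedent in statistics that we know is Dörfler et al. (2024), who prove that identifiability from a given covariance matrix is $\forall\mathbb R$-hard for linear structural equation models. Here $\forall\mathbb R$ is the complexity class of the universal theory of the reals, which contains coNP. Zubia and Jansen (2026) study the corresponding decision problems for hidden Markov models. We borrow the encoding of arithmetic by addition and inversion from Abrahamsen et al. (2018), and the use of disjoint Hamming balls from Draisma (2008) and Montúfar and Morton (2017).

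Section 2 defines the models. In Section 3.1 we show that, for common main effects, known weights and given graphs, edge-disjointness is the exact condition for local identifiability everywhere. Section 3.2 proves universality when each edge lies in at most two graphs. Section 3.3 treats unknown graphs and weights, and Section 3.4 gives the consequences for estimation and for the posterior. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2 Ising mixture models

### 2.1 Notation

For $x\in\{0,1\}^d$ and $S\subseteq[d]$, write $x^S=\prod_{v\in S}x_v$. An edge is a two-element subset of $[d]$, and a graph is a set of edges. An Ising mixture has cell probabilities

$$p(x)=\sum_{k=1}^K w_kp_k(x),\qquad p_k(x)=\frac1{Z_k}\exp\Big(\sum_v\theta^{(k)}_vx_v+\sum_e\theta^{(k)}_ex^e\Big),$$

with positive weights summing to one. We denote the unrestricted model by $\mathcal M(d,K)$.

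**Assumption 2.1.** The main effects $\theta_v^{(k)}=\theta_v$ are unknown but do not depend on $k$.

**Assumption 2.2.** The weights $w$ are known, and so are graphs $G=(G_1,\dots,G_K)$ such that $\theta_e^{(k)}=0$ for $e\notin G_k$.

Let $\mathcal M_c(d,K)$ be the model under Assumption 2.1, which is the one MCD fit to their real data. Let $\mathcal M(G,w)$ be the model under both assumptions. In each model, $\psi$ denotes the vector of free parameters and $p_\psi$ the distribution. A variable is *active* in component $k$ if it lies in an edge of $G_k$.

Suppose the main effects are zero and $G_k$ is a matching. Put $a_e=(\exp\theta_e^{(k)}-1)/(\exp\theta_e^{(k)}+3)$, which ranges over $(-1/3,1)$. Then

$$2^dp_k(x)=\prod_{e\in G_k}(1-a_e+4a_ex^e)=\sum_S\pi_k(S)\,2^{|S|}x^S.\tag{2.1}$$

Here $\pi_k(S)=\prod_{e\subseteq S}a_e\prod_{e\not\subseteq S}(1-a_e)$, with products over $G_k$, if $S$ is a union of edges of $G_k$. Otherwise $\pi_k(S)=0$. This is a Fortuin–Kasteleyn type expansion. Since $\sum_S\pi_k(S)=1$, a mixture of such components is an injective affine function of the numbers $\sum_kw_k\pi_k(S)$, $S\ne\emptyset$.

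### 2.2 The order of identifiability

The symbols $\lesssim$ and $\asymp$ denote inequalities, up to positive constants, in a neighborhood of the point under consideration.

**Definition 2.1.** A model is *globally identifiable at $\psi^*$* if $p_\psi=p_{\psi^*}$ implies $\psi=\psi^*$. It is *locally identifiable at $\psi^*$* if this holds for $\psi$ near $\psi^*$. In that case its *order* at $\psi^*$, or Łojasiewicz exponent, is the infimum of those $L$ for which

$$\|\psi-\psi^*\|^L\lesssim\|p_\psi-p_{\psi^*}\|.\tag{2.2}$$

A *system* is a polynomial map $f:\mathbb R^m\to\mathbb R^M$ with rational coefficients and $f(0)=0$. Its *size* is $m$ plus the sum of the degrees of all its monomials. In algorithmic statements, parameters are given by rational weights and rational values of $\exp\theta$.

**Definition 2.2.** An analytic map $\Phi$ *realizes* $f$ at a point if there are analytic coordinates $(s,t)$ centered at that point in which

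$$\|\Phi(s,t)-\Phi(0,0)\|\asymp\|s\|+\|f(t)\|.$$

A model realizes $f$ at $\psi^*$ if the map $\psi\mapsto p_\psi$ does.

Realization is transitive. If a model realizes $f$ at $\psi^*$, then the nearby parameters with distribution $p_{\psi^*}$ form a copy of the real zero set of $f$ near the origin. If it realizes $t\mapsto t^L$ with $L\ge2$, then it is locally identifiable of order $L$, and its Fisher information has corank one.

## 3 Identifiability of Ising mixture models

### 3.1 Edge-disjoint components

The first result replaces the disjoint variables of MCD by disjoint edges. It allows every variable to be active in every component.

**Theorem 3.1.** *The model $\mathcal M(G,w)$ is locally identifiable at every parameter if and only if $G_1,\dots,G_K$ are pairwise edge-disjoint. In that case, each distribution arises from at most $\prod_k\max(1,|G_k|)$ parameters, and (2.2) holds with $L=3$ at every parameter.*

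The Fisher information can be singular even here.

**Example 3.1.** Let $G_1=\{12,34\}$, $G_2=\{13,24\}$ and $w_1=w_2=1/2$. Take zero main effects and all four interactions equal to $\log5$. The model is globally identifiable at this point, with order 2.

### 3.2 Two components per edge

Allowing an edge to lie in two graphs removes every restriction on the local solution set.

**Theorem 3.2.** *For every system $f$, one can construct in polynomial time a model $\mathcal M(G,w)$ and a parameter $\psi^*$ with the following properties.*

1. *Both $d$ and $K$ are at most linear in the size of $f$. The weights are equal, and the main effects vanish at $\psi^*$.*
2. *Each $G_k$ is a matching with at most three edges, all with nonzero interactions at $\psi^*$. Each edge lies in at most two graphs, and each variable is active in at most twelve components.*
3. *The model realizes $f$ at $\psi^*$.*
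4. *If the origin is the only real zero of $f$, the model is globally identifiable at $\psi^*$.*

**Example 3.2.** Consider the repeated squaring system (compare Kollár, 1999, Example 1)

$$u_i-v_i=0,\qquad u_iv_i-u_{i+1}=0\qquad(1\le i\le m),\quad\text{where }u_{m+1}:=0.\tag{3.1}$$

Its only zero is the origin, and it realizes $t\mapsto t^{2^m}$. Theorem 3.2 turns it into a mixture with $O(m)$ variables and components that is globally identifiable at a point of order $2^m$. Thus the order is at most 3 with one component per edge, and can be exponential in $d$ with two.

**Corollary 3.1.** *Deciding local identifiability of $\mathcal M(G,w)$ at a given parameter is $\forall\mathbb R$-hard, even under restriction 2 of Theorem 3.2. The same holds for global identifiability at a given parameter.*

### 3.3 Unknown graphs and weights

Theorem 3.2 uses interactions that are known to vanish. The next result uses no such knowledge, so it applies to the models underlying the Bayesian method of MCD.

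**Theorem 3.3.** *For every system $f$, one can construct in polynomial time integers $d,K$ and a parameter $\psi^*$, with distinct components, at which $\mathcal M_c(d,K)$ realizes $f$. The same holds for $\mathcal M(d,K)$. Deciding local identifiability at a given parameter is $\forall\mathbb R$-hard in both families.*

The construction needs very few variables when applied to (3.1), and this determines the worst possible order on the iterated logarithmic scale.

**Theorem 3.4.** *Let $\Lambda(d)$ be the supremum of the orders of $\mathcal M_c(d,K)$ over all $K$ and all locally identifiable parameters. Then*

$$\log_2\log_2\Lambda(d)=d+O(\log d).$$

*The same holds for $\mathcal M(d,K)$. In both cases the lower bound is given by parameters with distinct components and $K\le7m$ that realize $t\mapsto t^{2^m}$, where $\log_2m=d-O(\log d)$.*

### 3.4 Estimation and the posterior distribution

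**Proposition 3.1.** *Suppose a model realizes $t\mapsto t^L$ at $\psi^*$. For $N$ independent observations, put $\rho_N=N^{-1/(2L)}$.*

1. *Under $\psi^*$, a maximizer of the likelihood over a sufficiently small compact neighborhood of $\psi^*$ has error $O_P(\rho_N)$.*
2. *There are $c>0$ and $\psi_N\to\psi^*$ such that, for large $N$, every estimator has error at least $c\rho_N$ with probability at least $1/4$ under one of $\psi^*$ and $\psi_N$.*
3. *Suppose the prior has a continuous positive density near $\psi^*$, and let $\delta_N\to0$. Under $\psi^*$, the posterior mass of $\{\|\psi-\psi^*\|\le\delta_N\rho_N\}$ tends to zero in probability.*

Part 1 uses only (2.2), so in edge-disjoint models the local maximizer always has error $O_P(N^{-1/6})$. Part 3 applies to the continuous spike-and-slab prior of MCD. At the parameters of Theorem 3.4, their posterior contracts no faster than $N^{-1/(2L)}$, with $L$ doubly exponential in $d$.

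## 4 Discussion

With common main effects and known weights, edge-disjointness is the exact limit of guarantees that depend only on the graphs and hold at every parameter. Immediately beyond it, no polynomial-time criterion decides identifiability at a given parameter unless $\mathrm P=\mathrm{NP}$. Singularity of the Fisher information does not settle the question either. The rank criterion of Rothenberg (1971) requires constant rank nearby, and this fails in Examples 3.1 and 3.2.

These are worst-case results. The constructed parameters are special, the constants in Proposition 3.1 depend on them, and the lower bound in Theorem 3.4 uses exponentially many components. Theorems 3.3 and 3.4 concern local identifiability only, and they do not cover known weights with unknown graphs. We also leave open whether order 3 is attained in Theorem 3.1.

## 5 Appendix

### 5.1 Two reductions

**Lemma 5.1.** *Let $\Phi=(\Phi_1,\Phi_2)$ be analytic in $(y,t)$ and vanish at the origin. Suppose that $\partial\Phi_1/\partial y$ is injective there, and that $\Phi_1(\phi(t),t)\equiv0$ for an analytic $\phi$ with $\phi(0)=0$. Then $\Phi$ realizes $t\mapsto\Phi_2(\phi(t),t)$.*

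*Proof.* Put $s=y-\phi(t)$. Then $\|\Phi_1\|\asymp\|s\|$ and $\Phi_2=\Phi_2(\phi(t),t)+O(\|s\|)$. ∎

**Lemma 5.2.** *Every system $f$ is realized by a system of linear size, computable in polynomial time, whose real zeros are in bijection with those of $f$ and which has the following form. Each equation is a linear form with at most three terms, or is $uv-t$ for distinct unknowns $u,v,t$. Each unknown occurs in one, two or three equations and is a factor of at most one product.*

*Proof.* Evaluate $f$ using products and linear combinations of two values, introducing an unknown for each result. No constants are needed, since $f(0)=0$. Add equations setting the outputs to zero.

Give each use of a value $t_0$ its own copy, by means of a chain $t_1=t_0$, $t_2=t_1$, and so on. Give an unused unknown one copy. Each copy occurs in at most two chain equations and one use. The defining equations are triangular and express the new unknowns as polynomials in the original ones, so Lemma 5.1 applies. ∎

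### 5.2 Given graphs and known weights

Under Assumption 2.1, if $1_S$ denotes the indicator vector of $S$, then

$$\exp\theta_v=p(1_{\{v\}})/p(0).\tag{5.1}$$

**Proof of Theorem 3.1.** Suppose $e\in G_1\cap G_2$. Set all parameters to zero except the two interactions on $e$. By (2.1), $p$ depends only on $w_1a_e^{(1)}+w_2a_e^{(2)}$, so local identifiability fails.

Now suppose the graphs are edge-disjoint. Write $\theta(S)=\sum_{v\in S}\theta_v$, $c_k=w_k/Z_k$ and $\eta_e=\exp\theta_e^{(k)}$ for $e\in G_k$. By (5.1), the quantities

$$F(S)=p(1_S)\exp(-\theta(S))=\sum_kc_k\prod_{e\in G_k,\ e\subseteq S}\eta_e$$

are analytic functions of $p$. So are $A_e=F(e)-F(\emptyset)=c_k(\eta_e-1)$ for $e\in G_k$.

Fix $k$ and put $u=1/c_k$. Then $\eta_e=1+A_eu$, so it remains to recover $u$. The identity $Z_k=w_ku$ reads

$$\sum_S\exp(\theta(S))\prod_{e\in G_k,\ e\subseteq S}(1+A_eu)-w_ku=0.\tag{5.2}$$

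This polynomial has degree at most $\max(1,|G_k|)$ and is positive at $u=0$. The bound on the number of parameters follows.

For the order, it suffices to find a polynomial equation $Q_p(u)=0$, with coefficients analytic in $p$, whose root $u^*$ has multiplicity at most three at $p^*=p_{\psi^*}$. Indeed, we then have

$$|u-u^*|^3\lesssim|Q_{p^*}(u)|=|Q_{p^*}(u)-Q_p(u)|\lesssim\|p-p^*\|.$$

Suppose first that two edges of $G_k$ with nonzero interactions at $\psi^*$ share a vertex. Let $T$ be their union and $A_1,A_2$ their coefficients. Let $A_3$ be the coefficient of the third edge in $T$ if that edge is in $G_k$, and zero otherwise. Every other component has at most one edge in $T$, so

$$\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S)=(A_1A_2+A_1A_3+A_2A_3)u+A_1A_2A_3u^2.$$

At $p^*$ the right side is a nonconstant polynomial of degree at most two, as required.

Otherwise the edges with nonzero interactions form a matching. At $p^*$, the sum in (5.2) then factors over these edges, and the equation becomes $P(u)=w_ku$ with $P$ a product of real linear factors. If $\deg P\le1$, the root is simple.

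If $\deg P\ge2$, a root of multiplicity at least four would satisfy $P'(u^*)=w_k>0$ and $P''(u^*)=P'''(u^*)=0$. But $P'$ is nonconstant and has only real roots $r_j$. Hence $(P''/P')'=-\sum_j(u-r_j)^{-2}$ is negative at $u^*$, a contradiction. ∎

**Proof of Example 3.1.** The main effects are determined by (5.1). In the coordinates of (2.1), each component has two parameters $a,b$, with true values $1/2$. The distribution determines $a(1-b)$ and $b(1-a)$ for each component. The equations $a(1-b)=b(1-a)=1/4$ are equivalent to $a-b=0$ and $(a-1/2)^2=0$. This gives uniqueness and order at most two. Taking $a=b=1/2+t$ in one component and $a=b=1/2-t$ in the other changes the distribution by $O(t^2)$. ∎

**Proof of Theorem 3.2.**

*Step 1: replacing products.* Call $t\mapsto\lambda t/(1+\nu t)$, with $\lambda\ne0$ and $\lambda,\nu$ rational, a *fractional map*. These maps form a group under composition.

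Start from Lemma 5.2. Replace each equation $uv-t=0$ by the following five, with four new unknowns $s_\pm,S_\pm$:

$$s_\pm=u\pm v,\qquad \frac{2S_\pm}{1-S_\pm}=\frac{s_\pm}{1-s_\pm}-\frac{s_\pm}{1+s_\pm},\qquad S_+-S_-=4t.$$

Away from poles, the middle equations say that $S_\pm=s_\pm^2$. By Lemma 5.1 the new system realizes $f$, and each of its real solutions corresponds to a zero of $f$. Every equation now has the form

$$\mu_1(t_{j_1})+\dots+\mu_r(t_{j_r})=0,\qquad 1\le r\le3,\tag{5.3}$$

with fractional maps $\mu_i$. Each unknown occurs in at most four terms.

*Step 2: the building blocks.* All components will be matchings with equal weights. By (5.1) and Lemma 5.1, we may set the main effects to zero. Say that a component *charges* the nonempty unions of its edges, and call $\pi_k(S)-\pi_k^*(S)$ its *output* at $S$. By (2.1), $p-p^*$ is an injective linear function of the total outputs at the charged sets. Each charged set therefore gives one equation: its total output is zero.

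We use four blocks. Vertices are new unless they are explicitly shared, and $\varepsilon>0$ is a small rational number.

*Cap.* A cap on an edge is a component with that single edge and $a^*=1/2$. The equation at the edge determines its parameter.

A cap on a union $g\cup h$ of two disjoint edges uses a different perfect matching $\{o,o'\}$ of these four vertices. It consists of a component with edges $o,o'$ and $(a^*,b^*)=(1/2,1/2)$, together with a cap on $o$. The equation at $o'$ gives $b(1-a)=1/4$, and the equation at $g\cup h$ prescribes $ab$. These determine $b$, then $a$, then the cap on $o$. Thus a cap absorbs a small output at its set and imposes no condition on the other components.

*Adapter.* This is a component with edges $e,g,h$ and $(a^*,b^*,c^*)=(\varepsilon,\varepsilon,1/2)$, together with caps on $h$ and on $g\cup h$. No other component charges $e\cup g$ or $e\cup g\cup h$. Their equations, $ab(1-c)=abc=\varepsilon^2/2$, give $c=1/2$ and $ab=\varepsilon^2$. Writing $a=\varepsilon(1+2t)$, the remaining outputs are

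$$\varepsilon t\ \text{ at }e,\qquad \varepsilon t\ \text{ at }e\cup h,\qquad -\frac{\varepsilon t}{1+2t}\ \text{ at }g.$$

*Junction.* A junction of size $r\le3$ consists of $r$ adapters for which the pairs $\{e_i,h_i\}$ are distinct perfect matchings of one four-element set $Q$. The edges $g_i$ use new vertices. The equation at $Q$ is $t_1+\dots+t_r=0$.

*Wire.* A link is a component with two edges and $(a^*,b^*)=(\varepsilon\alpha,\varepsilon\beta)$, where $\alpha\beta\ne0$, such that nothing else charges the union of its edges. Its equation is $ab=a^*b^*$. Its two edge outputs $\varepsilon\xi$ and $\varepsilon\zeta$ therefore satisfy $\zeta=-\beta\xi/(\alpha+\xi)$. Every nonlinear fractional map arises in this way.

A wire between two existing edges consists of two links sharing a new middle edge. Every fractional map is a composition of two nonlinear ones: choose the first to have a different pole from the given map. Changes of sign preserve nonlinearity. Hence a wire can impose any prescribed fractional relation between the outputs, divided by $\varepsilon$, of the two components that it connects.

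*Step 3: assembly.* For each unknown $t$ in (5.3), take a junction of size two with $t_1=t=-t_2$. Its four edges $e_1,g_1,e_2,g_2$ have outputs equal to $\varepsilon$ times fractional maps of $t$.

For each equation with $r$ terms, take a junction of size $r$. Connect its edge $e_i$ by a wire to an unused one of the four edges belonging to $t_{j_i}$. Choose the wire so that the $i$th adapter has parameter $\mu_i(t_{j_i})$. Cap every edge $e_i$ or $g_i$, in any junction, that has no wire. Finally, choose $\varepsilon$ so that all true parameters lie in $(-1/3,1)$.

The edges $g_i$ and the middle edges use new vertices, so charged sets coincide only in the ways specified. In particular, each edge lies in at most two graphs. A vertex of $Q$ is active in at most four components per adapter, and every other vertex in at most four altogether. This proves properties 1 and 2.

Set aside the equations at the sets $Q$ of the equation junctions. Given the unknowns $t_j$, the other equations can be solved successively: first the junctions of the unknowns, then the wires, then the remaining adapters, then the caps. Each step has at most one solution, given by rational functions, and has invertible Jacobian at the true values. The equations set aside become $\varepsilon$ times (5.3). Lemma 5.1 gives property 3.

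The same successive formulas hold for every parameter with distribution $p^*$, whether or not it is close to $\psi^*$. All outputs are finite, so no $t_j$ is a pole of one of its terms in (5.3). Such a parameter is thus determined by a real solution of (5.3), which proves property 4. ∎

**Proof of Example 3.2 and Corollary 3.1.** In (3.1), all equations but the last give $u_i=v_i=u_1^{2^{i-1}}$. The last is then $u_1^{2^m}=0$, and Lemma 5.1 applies.

Schaefer (2013) proved that it is $\exists\mathbb R$-hard to decide whether homogeneous integer polynomials of degree at most four have a common nonzero real zero. For a homogeneous system, the origin is an isolated zero exactly when it is the only zero. Properties 3 and 4 of Theorem 3.2 now give both hardness statements. ∎

### 5.3 Unknown graphs and weights

Call two integer vectors *opposed* if they have strictly opposite signs in at least 36 coordinates.

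**Lemma 5.3.** *Let $\nu_1,\dots,\nu_K\in\{-6,\dots,6\}^n$ be pairwise opposed, let $H_k:\{0,1\}^n\to[1,B]$, and let $R>KB(2n+1)^5$. If multilinear polynomials $P_k$ of degree at most five satisfy*

$$\sum_kH_k(z)R^{\langle\nu_k,z\rangle}P_k(z)=0\qquad\text{on }\{0,1\}^n,$$

*then every $P_k$ is zero.*

*Proof.* Let $z_k$ maximize $\langle\nu_k,z\rangle$. After rescaling $P_k$, we may replace the exponent by $-\langle\nu_k,z_k-z\rangle$. Let $m_k$ be the maximum of $|P_k|$ on the Hamming ball of radius five about $z_k$. Möbius inversion about $z_k$ bounds the coefficients of degree $j$ by $2^jm_k$. Hence $|P_k|\le(2n+1)^5m_k$ on the whole cube.

Choose $k$ with $m_k$ largest, and evaluate the identity at a point of its ball where $m_k$ is attained. The $k$th exponent is at least $-30$, and all the others are at most $-31$. Thus $m_k\le KB(2n+1)^5m_k/R$, which forces $m_k=0$. ∎

**Proof of Theorem 3.3.** Consider a system $(f_j)$ in which each equation is a linear form plus at most one product $uv$ of distinct unknowns. Assume that each unknown occurs in some equation and is a factor of at most one product.

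Label the equations by distinct sets $T_j\subseteq[r]$. For an unknown $u$, let $J_u$ consist of the elements lying in some, but not all, of the labels of the equations containing $u$. We require $|J_u|\le3$. Lemma 5.2 with singleton labels meets these requirements.

*Step 1: the components.* The variables are $x_1,\dots,x_4$ and a vector $z$ of length $n$, made of three blocks of lengths $n_0$, $162$ and $162$. The first block contains variables $z_0,\dots,z_r$. Put

$$y_l=z_0z_l,\qquad H_T=\prod_{l\in T}(1+y_l).$$

The functions $H_T$, $T\subseteq[r]$, are linearly independent.

Divide the unknowns into groups: a pair $(u,v)$ for each product, and a single $u$ for each remaining unknown. Give each group a *center* component $o$ with $h_o=H_T$. Here $T$ labels the product equation, or any equation containing $u$ in the unpaired case. Give each unknown $u$ of the group $2^{|J_u|}$ *leaf* components, with

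$$h_k=H_{T\setminus J_u}\prod_{l\in J_u}(1+b_ly_l),\qquad b\in\{2,3\}^{J_u}.$$

These functions are linearly independent. We have

$$1=3(1+2y)-2(1+3y),\qquad 1+y=2(1+2y)-(1+3y).$$

So their span contains $H_{T_j}$ for every equation containing $u$, and

$$h_o=\sum_{k\text{ leaf of }u}\gamma_kh_k\qquad\text{with all }\gamma_k\ne0.\tag{5.4}$$

Choose pairwise opposed vectors $\omega_i\in\{\pm1\}^{n_0}$, one for each group. Also choose pairwise opposed $\zeta_0,\dots,\zeta_8\in\{\pm1\}^{162}$. Both choices are possible using disjoint sets of 18 coordinates, with $n_0$ linear in the size of the system.

Within group $i$, index the center by $(a,b)=(0,0)$, the leaves of $u$ by $(a,0)$ with $a\ge1$, and the leaves of $v$ by $(0,b)$ with $b\ge1$. For the component $k$ with index $(a,b)$, set

$$\lambda_k=(2\omega_i,\zeta_a,0),\qquad\mu_k=(\omega_i,0,\zeta_b).$$

Define

$$(\sigma,\sigma')=\begin{cases}(x_1-x_2,\ x_3-x_4)&\text{for }\mathcal M_c(d,K),\\(2-x_1-x_2,\ 2-x_3-x_4)&\text{for }\mathcal M(d,K).\end{cases}$$

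Let $R$ be an integer satisfying Lemma 5.3 with $B=4^r$. The unnormalized components are

$$q_k=h_k(z)\,\alpha_k^{x_1x_2}\beta_k^{x_3x_4}R^{\sigma\langle\lambda_k,z\rangle+\sigma'\langle\mu_k,z\rangle},$$

with positive $\alpha_k,\beta_k$ to be chosen in Step 4. They are distinct, each $\log q_k$ is quadratic, and $q_k(0)=1$. For $\mathcal M_c(d,K)$, all their main effects are zero.

Instead of $p$ we use $F=p/p(0)=\sum_kc_kq_k$, where $c_k$ is proportional to $w_k/Z_k$ and $\sum_kc_k=1$. The changes from $p$ to $F$ and from $w$ to $c$ are analytic diffeomorphisms. At $\psi^*$ we take $c_k=1/K$.

*Step 2: all parameters other than $\alpha,\beta$ are determined to first order.* On $\Omega=\{x_1x_2=x_3x_4=0\}$, the function $F$ does not involve $\alpha$ or $\beta$. A tangent direction in the other parameters changes $F$ by $K^{-1}\sum_kq_kP_k$. Each $P_k$ is a multilinear quadratic without the terms $x_1x_2$ and $x_3x_4$. Suppose this sum vanishes on $\Omega$. We show that every $P_k$ is zero.

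For fixed $(\sigma,\sigma')$ in $\{\pm1\}^2$ or $\{1,2\}^2$, the vectors

$$\sigma\lambda_k+\sigma'\mu_k=((2\sigma+\sigma')\omega_i,\ \sigma\zeta_a,\ \sigma'\zeta_b)$$

are pairwise opposed, with entries bounded by six in absolute value. By Lemma 5.3, each $P_k$ vanishes for all $z$ at the corresponding values of $x$. For $\mathcal M(d,K)$ these values cover $\Omega$. Evaluating at the cells of $\Omega$ with at most two ones gives $P_k=0$.

For $\mathcal M_c(d,K)$, the $P_k$ have a common linear part, which is zero by (5.1). Put $\xi=x_1+x_2-1$ and $\xi'=x_3+x_4-1$. We know that $P_k$ vanishes when $\xi=\xi'=0$. Therefore

$$P_k=\xi L_k+\xi'L_k'+\kappa_k\xi\xi',$$

where $L_k$ is affine in $(\sigma',z)$, $L_k'$ is affine in $(\sigma,z)$, and $\kappa_k$ is a constant.

Now take $x_1=x_2=0$ and $\sigma'=\pm1$, and collect the components into classes with equal $\mu_k$. Such a class is either a center with the leaves of its $u$, or a single leaf of $v$. Within a class, $\sum h_kL_k$ is a common factor with values in $[1,B]$ times a polynomial in $z$ of degree at most five. Distinct vectors $\mu_k$ are opposed, so Lemma 5.3 gives the first of the following identities. The second follows symmetrically.

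$$\sum_{k\text{ in a }\mu\text{-class}}h_kL_k=0,\qquad\sum_{k\text{ in a }\lambda\text{-class}}h_kL_k'=0.\tag{5.5}$$

A leaf of $u$ is alone in its $\lambda$-class, so $L_k'=0$. Then $P_k=\xi W$, with $W$ affine in variables other than $x_1,x_2$. The linear part of $\xi W$ is $W(0)(x_1+x_2)-(W-W(0))$. It vanishes only if $W=0$. Thus $P_k=0$, and the same argument applies to leaves of $v$. For a center, (5.5) now gives $L_o=L_o'=0$. The absence of linear terms gives $\kappa_o=0$.

*Step 3: the cells with exactly one of $x_1x_2$ and $x_3x_4$ equal to one.* Fix the parameters of Step 2 at their true values, and let $\Delta$ denote the change from the true value. On these cells $\Delta F$ is linear in $(\Delta\alpha,\Delta\beta)$. By Lemma 5.3, it vanishes exactly when

$$\sum_{k\text{ in a }\mu\text{-class}}\Delta\alpha_k\,h_k=0,\qquad\sum_{k\text{ in a }\lambda\text{-class}}\Delta\beta_k\,h_k=0$$

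for all classes. By (5.4), the solutions in a group are as follows.

- At the center, $(\Delta\alpha_o,\Delta\beta_o)=(u,v)$ is free, except that $v=0$ in an unpaired group.
- At a leaf of $u$, $(\Delta\alpha_k,\Delta\beta_k)=(-\gamma_ku,0)$.
- At a leaf of $v$, $(\Delta\alpha_k,\Delta\beta_k)=(0,-\gamma_kv)$.

Steps 2 and 3 verify the hypotheses of Lemma 5.1. Here $\Phi_1$ is $\Delta F$ on the cells with $x_1x_2x_3x_4=0$, and $t$ is the list of all $u$ and $v$.

*Step 4: the remaining cells.* When $x_1x_2x_3x_4=1$, we have $\sigma=\sigma'=0$ and $K\Delta F=\sum_k\Delta(\alpha_k\beta_k)h_k$. After the substitution of Step 3, a group contributes

$$uv\,h_o+u\sum_{k\text{ leaf of }u}\gamma_k(\beta_o^*-\beta_k^*)h_k+v\sum_{k\text{ leaf of }v}\gamma_k(\alpha_o^*-\alpha_k^*)h_k.$$

Let $A_u=\sum_jA_{ju}H_{T_j}$, where $A_{ju}$ is the coefficient of $u$ in the linear part of $f_j$. This function lies in the span of the leaves of $u$. Since all $\gamma_k$ are nonzero, we can choose the differences $\beta_o^*-\beta_k^*$ so that the first sum equals $A_u$. Likewise, we can make the second sum equal $A_v$. Set all remaining values of $\alpha^*,\beta^*$ equal to one integer, large enough that every value is positive.

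Summing over the groups gives

$$K\Delta F=\sum_jf_j(t)H_{T_j}.$$

The $H_{T_j}$ are linearly independent, so Lemma 5.1 shows that the model realizes $f$.

All numbers in the construction have polynomial bit length. The normalizing constants, and hence the weights, are computable in polynomial time, because each $q_k$ is a product function once $x_1,\dots,x_4,z_0$ are fixed. Hardness follows as in Corollary 3.1. ∎

**Proof of Theorem 3.4.** For the lower bound, let $d$ be large and put

$$n_0=d-328,\qquad r=n_0-1,\qquad m=\big\lfloor2^{n_0}/(n_0+1)^{35}\big\rfloor.$$

A Hamming ball of radius 35 has at most $(n_0+1)^{35}$ points. Greedy selection therefore gives $m$ pairwise opposed vectors $\omega_i\in\{\pm1\}^{n_0}$.

List the equations (3.1) in the order $u_1-v_1$, $u_1v_1-u_2$, $u_2-v_2$, and so on. Label them along a Gray code on the subsets of $[r]$, so that consecutive labels differ in one element. This is possible because $2m\le2^r$. Each $u_i$ occurs in at most three consecutive equations, and each $v_i$ in two. Hence $|J_{u_i}|\le2$ and $|J_{v_i}|=1$.

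The preceding construction now uses exactly $d$ variables and at most $1+4+2=7$ components per group. It realizes $t\mapsto t^{2^m}$, so

$$\log_2\log_2\Lambda(d)\ge\log_2m=d-O(\log d).$$

For the upper bound, local identifiability forces $K\le2^d$. Otherwise the probability vectors $p_k$ satisfy a linear relation. Its coefficients sum to zero, so the weights can be moved without changing $p$.

Put $D=1+d(d+1)/2$. In the coordinates $c_k$ and $\exp\theta$, the map $F$ is a polynomial of degree at most $D$ in at most $2^dD$ unknowns. At a locally identifiable point, $\|F-F^*\|^2$ has a strict local minimum with value zero.

We use the theorem of Gwoździewicz (1999), stated as Theorem 2 in Kollár (1999). If a real polynomial $P$ of degree $\delta$ in $n$ unknowns has a strict local minimum $P(0)=0$, then $P(y)\gtrsim\|y\|^{(\delta-1)^n+1}$. It follows that $\Lambda(d)\le(2D)^{2^dD}$, and so $\log_2\log_2\Lambda(d)\le d+O(\log d)$. ∎

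### 5.4 Estimation rates

**Proof of Proposition 3.1.** Let $\hat p$ be the empirical distribution. The likelihood is proportional to $\exp(-N\,\mathrm{KL}(\hat p\,\|\,p_\psi))$. Near the positive vector $p^*$, the Kullback–Leibler divergence is comparable to squared Euclidean distance, and $\|\hat p-p^*\|=O_P(N^{-1/2})$ under $\psi^*$.

For part 1, the local maximizer satisfies $\|p_{\hat\psi}-\hat p\|\lesssim\|p^*-\hat p\|$ with probability tending to one. Now apply (2.2).

For part 2, take $\psi_N$ with coordinates $(s,t)=(0,c'\rho_N)$. If $c'$ is small, then $N\,\mathrm{KL}(p^*\,\|\,p_{\psi_N})\le1/2$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Since $\|\psi_N-\psi^*\|\asymp\rho_N$, the two-point testing bound gives the claim.

For part 3, fix $B$ and restrict to the event $\|\hat p-p^*\|\le BN^{-1/2}$. On this event, near $\psi^*$, the function $\exp(-N\,\mathrm{KL}(\hat p\,\|\,p_\psi))$ lies between

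$$c_B\exp\big(-CN(\|s\|^2+t^{2L})\big)\quad\text{and}\quad C_B\exp\big(-cN(\|s\|^2+t^{2L})\big).$$

Let $n=\dim s$. Integrating over $\|s\|\le N^{-1/2}$ and $|t|\le\rho_N$ shows that the posterior normalizing constant is at least a multiple of $N^{-n/2}\rho_N$. The integral over $\|\psi-\psi^*\|\le\delta_N\rho_N$ is at most a multiple of $N^{-n/2}\delta_N\rho_N$. The posterior mass is therefore $O(\delta_N)$ on this event, whose probability is arbitrarily close to one for large $B$. ∎
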